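# Invariance Without Equilibrium: Transformation-Invariant LoRA Optimizers Destabilize Their Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformation-invariant LoRA optimizer updates the product $Z=AB^\top$ in the same way for every factorization. We ask what it does to the factors themselves. Under nondegenerate gradient noise, we prove that their condition numbers grow exponentially while the product remains stable. For wide layers and rank at least two, this holds for every regular memoryless invariant rule, every continuously differentiable loss, and every learning rate with at most one exception. One exception can occur. We also prove exponential growth for moving-average LoRA-RITE, including its momentum, transported second moments and escaped mass. For scaled gradient descent on least squares, we determine the small-step limit of the factors exactly. Scalar rebalancing does not affect the instability. Matrix rebalancing removes it without changing any product.

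## 1 Introduction

LoRA (Hu et al., 2022) trains a weight correction $Z=AB^\top$, where $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$. For invertible $R$, the pair $(AR,BR^{-\top})$ represents the same correction. Yen et al. (2025) call an optimizer *transformation invariant* if the updated product does not depend on $R$, and they design LoRA-RITE to have this property.

The factors still matter, because they are what is stored and multiplied in finite precision. They also enter the regret bound of LoRA-RITE through assumed bounds on their norms. For ordinary SGD, noise can pull the factors toward a balanced equilibrium (Ziyin et al., 2024). *Does a transformation-invariant optimizer also equilibrate its factors?*

We show that it does the opposite. Exact invariance rules out any force that restores a preferred factorization. Meanwhile, each noisy loop of $Z$ multiplies the factors by another matrix, and these matrices accumulate.

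Our contributions are as follows.

- We prove that transformation invariance forces exponential ill-conditioning throughout a general class of memoryless optimizers (Theorem 1).
- We prove the same for moving-average LoRA-RITE with its full state (Theorem 2). Neither theorem assumes convexity, stationarity or a small learning rate.
- We give a least-squares problem on which the product is provably stable, and we compute the drift of its factors (Theorem 3).

## 2 The Factors under Transformation Invariance

### 2.1 The Gauge Condition Number

Throughout, $r\ge2$ and $m,n\ge2r$. Norms are spectral, and $\operatorname{cond}=\sigma_1/\sigma_r$. We write $\Pi_A$ for the orthogonal projector onto the columns of $A$, and $\Pi_A^\perp=I-\Pi_A$.

Let $\mathcal P$ be the set of pairs $\theta=(A,B)$ of full column rank, and put $\theta R=(AR,BR^{-\top})$. The map $\pi(\theta)=AB^\top$ is a principal $GL_r$-bundle over the manifold $\mathcal M$ of rank-$r$ matrices. Both spaces are connected.

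**Definition 1.** Let $Z=U\Sigma W^\top$ be a thin SVD, and write $\theta=(U\Sigma^{1/2},W\Sigma^{1/2})R$. The *gauge condition number* is $\chi(\theta)=\operatorname{cond}(R)$.

This does not depend on the choice of SVD. It is unchanged by $(A,B)\mapsto(sA,B/s)$, and it satisfies

$$\min\{\operatorname{cond}A,\operatorname{cond}B\}\ge\frac{\chi}{\sqrt{\operatorname{cond}Z}},\qquad \|A\|\|B\|\ge\sigma_r(Z)\,\chi.\tag{1}$$

### 2.2 Invariance Leaves No Restoring Force

A *memoryless rule* receives a gradient $G\in\mathbb R^{m\times n}$ with respect to $Z$ and takes the step

$$F_G(\theta)=\theta-\eta D(\theta,G).\tag{2}$$

Let $L_\theta=\partial_GD(\theta,0)$.

**Definition 2.** The rule is:

- *regular* if $D$ is real analytic, $D(\theta,0)=0$, and $d\pi_\theta L_\theta$ maps onto $T_Z\mathcal M$;
- *transformation invariant* if $\pi F_G(\theta R)=\pi F_G(\theta)$ for all $\theta,R,G,\eta$;
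- *isotropic* if $D((O_1A,O_2B),O_1GO_2^\top)=(O_1D_A,O_2D_B)$ for all orthogonal $O_1,O_2$, where $(D_A,D_B)=D(\theta,G)$.

The surjectivity condition says that small gradients can move $Z$ in every tangent direction. Scaled gradient descent (ScaledGD),

$$D=\big(GB(B^\top B)^{-1},\;G^\top A(A^\top A)^{-1}\big),$$

has all three properties and is odd in $G$. The same is true of the moment-free LoRA-RITE update once $\varepsilon I$ is added under its square root.

Invariance is a condition on products only, so one might hope to add a balancing term that leaves the product unaffected. The next lemma excludes this.

**Lemma 1.** *A regular transformation-invariant rule satisfies $F_G(\theta R)=F_G(\theta)R$.*

All proofs are in Appendix A.

## 3 Exponential Instability of the Factors

### 3.1 Noise Model

**Assumption 1.** Given the past, $G_t$ has a density $p(Z_t,\cdot)$. The function $p$ is measurable and bounded below by a positive constant on each compact subset of $\mathcal M\times\mathbb R^{m\times n}$.

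For example, $G_t$ may be the gradient of any $C^1$ loss plus Gaussian noise of arbitrarily small positive variance.

Runs start in $\mathcal P$. A run initialized with a zero factor is covered from the time it enters $\mathcal P$. For the optimizers below, full rank then persists almost surely, because the updated Gram determinants are nonzero analytic functions of $G$.

The *invariant state* $x_t$ consists of $Z_t$ and the optimizer's moments, if any. For a set $K$ of invariant states, let $N_t=\#\{s<t:x_s\in K\}$.

**Definition 3.** An optimizer is *gauge unstable on $K$* if, for every noise law satisfying Assumption 1, there are $c,C>0$ such that

$$\mathbb P\big(N_t\ge N,\ \chi(\theta_t)\le e^{cN}\big)\le Ce^{-cN}\tag{3}$$

for all $t,N$ and all initial states.

By Borel–Cantelli, (3) implies that almost surely

$$\liminf_{t\to\infty}\frac{\log\chi(\theta_t)}t\ \ge\ c\,\liminf_{t\to\infty}\frac{N_t}t.\tag{4}$$

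Thus $\chi$ grows exponentially whenever training spends a positive fraction of its time in $K$.

### 3.2 All Regular Invariant Rules Are Unstable

**Theorem 1.** *Let $D$ be regular and transformation invariant. Suppose that $D$ is isotropic, or that $m,n>r^2+r$.*

1. *For all $\eta>0$ except at most one value, which depends only on $D$, the rule is gauge unstable on every compact subset of $\mathcal M$.*
2. *If $D$ is odd in $G$, there is no exception.*
3. *Every $\eta_0>0$ is an exception for some regular, isotropic, transformation-invariant rule.*

The proof studies the changes of factorization produced by loops of $Z$. A topological argument shows that they contain a full rotation group. A barrier argument then shows that finite steps cannot preserve the geometry associated with that group. The factors therefore spread in every direction of $PGL_r$. This group is non-amenable, which turns spreading into exponential growth.

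### 3.3 LoRA-RITE Is Unstable

An optimizer with memory could record its past changes of factorization and undo them. LoRA-RITE does record some of its motion, through the escaped mass, so it needs a separate argument.

We study its moving-average form with $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and damping $\varepsilon>0$. We let the escaped mass decay at the same rate as the second moment. Written without a choice of basis, the moments of $A$ are $M_A=M_A\Pi_B$, $V_A=\Pi_BV_A\Pi_B\succeq0$ and $\rho_A\ge0$. One step is

$$\begin{aligned}
\hat V_A&=\beta_2V_A+\tfrac{1-\beta_2}{m}\Pi_BG^\top G\Pi_B,\\
\hat M_A&=\beta_1M_A+(1-\beta_1)G\Pi_B\big(\hat V_A+(\beta_2\rho_A+\varepsilon)I\big)^{-1/2},\\
A^+&=A-\eta\hat M_AB(B^\top B)^{-1},\\
M_A^+&=\hat M_A\Pi_{B^+},\qquad V_A^+=\Pi_{B^+}\hat V_A\Pi_{B^+},\qquad \rho_A^+=\beta_2\rho_A+d_\lambda(\hat V_A,V_A^+).
\end{aligned}\tag{5}$$

Here $d_\lambda$ is the largest absolute difference between corresponding ordered eigenvalues. The simultaneous update of $B$ exchanges $(A,G,m)$ with $(B,G^\top,n)$. If $\beta_1=0$, we omit $M_A,M_B$ from the state. Update (5) commutes with $GL_r$, acting on the factors alone.

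**Theorem 2.** *For every $\eta>0$, update (5) is gauge unstable on every compact set of invariant states satisfying*

$$\eta\beta_1\big(\|M_A\|+\|M_B\|\big)<(1-\beta_1)\,\sigma_r(Z).\tag{6}$$

Condition (6) ensures that stored momentum alone cannot make $Z$ lose rank. It always holds when $\beta_1=0$.

### 3.4 Which Rebalancing Helps

Rescaling to $(sA,B/s)$ commutes with these updates and preserves $\chi$. Both theorems therefore remain true under any scalar rebalancing policy.

Matrix rebalancing replaces the factors by $(U\Sigma^{1/2},W\Sigma^{1/2})$ and costs $O((m+n)r^2)$ operations (Castin et al., 2026). It resets $\chi$ to one. By Lemma 1 and (5), it changes no future product, provided the basis-free moments are retained. It falls outside (2) because it moves the factors even at $\eta=0$.

## 4 Related Work

**Invariant optimizers.** ScaledGD was analyzed by Tong et al. (2021) and applied to LoRA by Zhang and Pilanci (2024). Yen et al. (2025) add invariant moments. Our proof of Lemma 1 borrows their idea of isolating the coefficient of $\eta^2$. Li et al. (2026) list the equivariance groups of particular rules. Cesista et al. (2026) prove invariance of the ideal LoRA-Muon update and propose scalar rebalancing for numerical conditioning. Castin et al. (2026) use matrix rebalancing to accelerate optimizers that are not invariant. We know of no earlier theorem showing that invariance itself forces the factors to diverge.

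**Balance under noise and discretization.** Gradient flow conserves $A^\top A-B^\top B$ (Du et al., 2018). The closest work is that of Ziyin et al. (2024), who find noise equilibria along symmetry directions for SGD. Our results show that the invariant rules above have no such equilibrium. Rhee et al. (2026) observe loss of balance for stochastic Muon on rectangular targets. The preprint *Lost in Discretization* uses ranks of endpoint maps to study conservation laws of Euclidean gradient steps.

**Methods.** Exponential growth of random matrix products goes back to Furstenberg (1963), with Markov versions by Virtser (1979). Deriving growth from non-amenability is classical. So is the maximal-rank argument of control theory; see Jakubczyk and Sontag (1990) for discrete-time accessibility. The new step here is to derive the required nondegeneracy from invariance. Theorem 3 uses the slow time scale of Katzenberger (1991).

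## 5 A Solvable Example

We now show that the stable behavior required in (4) occurs on a standard problem. Let $f(Z)=\frac12\|Z-Z_*\|_F^2$. Take $G_t=Z_t-Y_t$, where the matrices $Y_t-Z_*$ have independent standard Gaussian entries.

**Theorem 3.** *ScaledGD on this problem has the following properties.*

1. *For every $0<\eta<1$, we have $\sup_t\mathbb E\big(\|Z_t\|^{1/8}+\|Z_t^\dagger\|^{1/8}\big)<\infty$. Nevertheless, $\operatorname{cond}A_t$, $\operatorname{cond}B_t$ and $\|A_t\|\|B_t\|$ almost surely grow at least exponentially.*
2. *Suppose $A_0B_0^\top=Z_*$. For each $s\ge0$, as $\eta\to0$, we have convergence in probability:*

$$A_{\lfloor s/\eta^2\rfloor}\to e^{\frac{s(m-n)}4(Z_*Z_*^\top)^\dagger}A_0,\qquad B_{\lfloor s/\eta^2\rfloor}\to e^{-\frac{s(m-n)}4(Z_*^\top Z_*)^\dagger}B_0.$$

From a balanced start, the product thus remains at the optimum in the limit, while

$$\log\chi\ \longrightarrow\ \frac{s\,|m-n|}{4}\left(\frac1{\sigma_r(Z_*)^2}-\frac1{\sigma_1(Z_*)^2}\right).$$

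This leading drift vanishes for square layers. Part 1 shows that they are unstable too.

## 6 Conclusions

Transformation invariance makes the product independent of the factorization, and it also removes the feedback that could keep the factorization well conditioned. Under persistent noise, the factors deteriorate exponentially. In exact arithmetic the loss gives no sign of this. Matrix rebalancing prevents it without altering the optimization.

**Limitations.** The results concern one adapted matrix, a constant learning rate and noise with a positive density. They do not cover undamped orthogonalization or the summed second moment used in the regret analysis of Yen et al., and they do not contradict that analysis. The constant $c$ in (3) is not explicit. We ran no experiments and make no claim about the size of the effect in short fine-tuning runs.

## A Appendix

### A.1 Proof of Lemma 1

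Put $(P,Q)=D(\theta,G)$ and $(\tilde P,\tilde Q)=D(\theta R,G)R^{-1}$. Comparing powers of $\eta$ in the invariance identity gives

$$PB^\top+AQ^\top=\tilde PB^\top+A\tilde Q^\top,\qquad PQ^\top=\tilde P\tilde Q^\top.$$

The first equation forces $\tilde P=P+A\Omega$ and $\tilde Q=Q-B\Omega^\top$ for some $\Omega$. Multiplying the second by $\Pi_A^\perp$ gives $\Pi_A^\perp P\Omega=0$.

By regularity, the derivative of $G\mapsto\Pi_A^\perp P$ at zero maps onto $\{X:A^\top X=0\}$. Since $m\ge2r$, the matrix $\Pi_A^\perp P$ has rank $r$ for some $G$. By analyticity, it does so for a dense set of $G$. On that set $\Omega=0$, and continuity finishes the proof. ∎

### A.2 A Criterion for Gauge Instability

Let $\mathcal E$ be the full state space of either optimizer. Its quotient $\bar{\mathcal E}$ by scalar rescalings is a principal bundle over the invariant states, with group $\Gamma=PGL_r(\mathbb R)$.

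A *word* is a finite sequence of gradients along which the factors keep full rank. Its endpoint is locally Lipschitz in the word and the initial state, and it commutes with the group action.

Call a state *diffusive* if it has a neighborhood with the following property. For some fixed $k$, $c_0>0$ and coordinate ball in $\bar{\mathcal E}$, the $k$-step law from every point of the neighborhood dominates $c_0$ times Lebesgue measure on the ball. Diffusive states form an open, $GL_r$-invariant set.

**Lemma 2.** *A state $\xi$ is diffusive in either of these cases.*

1. *Endpoints of words from $\xi$ come arbitrarily close to a diffusive state.*
2. *The endpoint map into a chart of $\mathcal E$ or $\bar{\mathcal E}$, restricted to a smoothly embedded closed ball of words of the chart's dimension, has nonzero Brouwer degree at some point.*

*In particular, it suffices that the endpoint map into $\bar{\mathcal E}$ be a submersion somewhere.*

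*Proof.* In case 1, some word enters the neighborhood attached to the diffusive state. By continuity and Assumption 1, all starts near $\xi$ enter it at that time with probability bounded below. Apply the Markov property.

In case 2, thicken the ball to a tubular neighborhood in word space. Degree is stable under small perturbations. Hence every nearby slice, from every nearby start, covers one fixed ball $\mathcal O$. If $\ell$ is a common Lipschitz constant and $d$ is the dimension, the preimage in each slice of a Borel set $E\subset\mathcal O$ has measure at least $\ell^{-d}|E|$. Integrate over slices and use Assumption 1. A lower bound in $\mathcal E$ projects to one in $\bar{\mathcal E}$. ∎

**Lemma 3.** *If all states over a compact set $K$ are diffusive, then (3) holds.*

*Proof.* We use the following theorem (Derriennic and Guivarc'h, 1973; Berg and Christensen, 1974). If convolution by a probability measure $\mu$ on a locally compact group has $L^2$ norm one, then $(\operatorname{supp}\mu)^{-1}\operatorname{supp}\mu$ generates an amenable closed subgroup. Every open subgroup of $\Gamma$ contains the non-amenable group $PSL_r(\mathbb R)$. So the norm is less than one whenever the support has interior.

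For measurable $f\ge0$ on $\bar{\mathcal E}$, define

$$|f|(x)=\Big(\int_\Gamma f(\xi R)^2\,dR\Big)^{1/2},\qquad\|f\|=\sup_x|f|(x).$$

Here $dR$ is Haar measure and $\xi$ is any state over $x$. Let $P$ be the transition operator. By equivariance and Minkowski's inequality, a part of the $k$-step law with mass $w$ contributes at most $w\|f\|$ to $|P^kf|(x)$. In particular, $\|Pf\|\le\|f\|$.

Near a diffusive state, the $k$-step law dominates a fixed product $w\,\nu\otimes\mu$ in a local trivialization. Here $w>0$, $\nu$ is a probability measure on the base, and $\mu$ is normalized Haar measure on a relatively compact open set. This part contributes at most $w\gamma\|f\|$ for some $\gamma<1$. Thus

$$|P^kf|(x)\le(1-w+w\gamma)\|f\|$$

locally, and the same bound holds for larger $k$. Compactness gives common $k$ and $q\in(0,1)$ with $|P^kf|\le q\|f\|$ on $K$. The operator $Tf=q^{-\mathbf1_K}P^kf$ therefore has norm at most one.

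We may assume $t\ge k$. For $0\le i<k$, write $t=i+jk+l$ with $0\le l<k$. Let $N^{(i)}$ count visits to $K$ at times $i,i+k,\dots,i+(j-1)k$. Then

$$P^iT^jP^lf(\xi)=\mathbb E_\xi\big[q^{-N^{(i)}}f(\xi_t)\big].$$

Take $f=\mathbf1\{\chi\le2\Lambda\}$ with $\Lambda\ge1$. In logarithmic singular values, Haar measure has density proportional to $\prod_{i<j}\sinh|u_i-u_j|$, so $\|f\|\le C\Lambda^{r^2/2}$. If $\operatorname{cond}R\le2$, then $f(\xi_tR)\ge\mathbf1\{\chi(\xi_t)\le\Lambda\}$. Integrating over these $R$ gives

$$\mathbb E_\xi\big[q^{-N^{(i)}};\ \chi(\xi_t)\le\Lambda\big]\le C\Lambda^{r^2/2}.$$

If $N_t\ge N$, then some $N^{(i)}\ge N/k-1$. Hence

$$\mathbb P(N_t\ge N,\ \chi(\xi_t)\le\Lambda)\le Cq^{N/k}\Lambda^{r^2/2}.$$

Set $\Lambda=e^{cN}$, where $c(1+r^2/2)=k^{-1}\log(1/q)$. ∎

### A.3 Proof of Theorem 1

By Lemma 1, the surjection $d\pi_\theta L_\theta$ depends only on $Z$. The spaces

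$$\mathcal H_\theta=L_\theta\big((\ker d\pi_\theta L_\theta)^\perp\big)$$

therefore define an analytic principal connection.

We use the standard holonomy theorems (Kobayashi and Nomizu, 1963, Ch. II). The points joined to a base point by horizontal curves form a principal subbundle $\mathcal Q$, its *holonomy bundle*. The structure group $H$ is a Lie subgroup of $GL_r$ with countably many components. Let $\mathfrak h$ be its Lie algebra.

**Step 1: $H$ contains a conjugate of $SO(r)$.** Fix $\theta$. Choose $\theta_\perp\in\mathcal P$ whose two column spaces are orthogonal to those of $\theta$. For $O\in SO(r)$, the path

$$\theta_s(O)=\cos(s)\,\theta O+\sin(s)\,\theta_\perp,\qquad0\le s\le\pi/2,$$

stays in $\mathcal P$. There is a smooth $k_s(O)\in GL_r$, with $k_{\pi/2}(O)=I$, for which $\theta_s(O)k_s(O)$ is horizontal. All these curves end at $\theta_\perp$. Taking $\theta k_0(I)$ as the base point, we obtain

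$$h(O):=k_0(I)^{-1}O\,k_0(O)\in H.$$

A smooth map with values in such a Lie subgroup is smooth into it, so $h$ maps continuously into the identity component $H^0$. Varying $s$ gives a homotopy in $GL_r^+$ from $h$ to the inclusion of $SO(r)$. That inclusion is a homotopy equivalence. Hence $H^0$ has nonzero homology in degree $r(r-1)/2$.

A connected Lie group retracts onto a maximal compact subgroup. That subgroup of $H^0$ thus has dimension at least $r(r-1)/2$. It is conjugate into $SO(r)$, so it is conjugate to $SO(r)$. After moving the base point, assume $SO(r)\subset H$.

Under conjugation by $SO(r)$, the symmetric matrices split into two inequivalent irreducible spaces: $\mathbb RI$ and the traceless matrices $\mathrm{Sym}_0$. There are consequently two cases:

$$\text{(I)}\quad\mathfrak h\supset\mathfrak{sl}_r,\qquad\qquad\text{(II)}\quad\mathfrak h\cap\mathfrak{sl}_r=\mathfrak{so}_r.$$

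In case II, $H$ normalizes $SO(r)$, so $H\subset\mathbb R^*O(r)$. We may then define $\Phi(\theta R)=R^\top R/|\det R|^{2/r}$ for $\theta\in\mathcal Q$. This maps $\mathcal P$ to the positive definite matrices of determinant one. It is analytic, because radial parallel transport gives analytic local sections of $\mathcal Q$. For every $\theta$,

$$\Phi(\theta R)=R^\top\Phi(\theta)R/|\det R|^{2/r}.\tag{7}$$

Call $\eta$ *exceptional* if case II holds and $G\mapsto\Phi(F_G\theta)$ is constant near zero for every $\theta$.

**Step 2: at most one $\eta$ is exceptional.** Expand $D(\theta,sG)=sv+\frac12s^2v_2+O(s^3)$. An exceptional $\eta$ satisfies

$$d\Phi(v)=0,\qquad\eta\,d^2\Phi(v,v)=d\Phi(v_2).$$

Suppose two values are exceptional, or that one is and $D$ is odd. In either case,

$$\Phi(\theta+sv)=\Phi(\theta)+O(s^3)\qquad(v\in\operatorname{im}L_\theta).\tag{8}$$

For every unit $e\in\mathbb R^r$, there is a unit $\nu$ with $A^\top\nu=0$ and $(\nu e^\top,0)\in\operatorname{im}L_\theta$. If $m-r>r^2$, this follows because $\operatorname{im}L_\theta$ has codimension at most $r^2$. If $D$ is isotropic, the reflection $2\Pi_A-I$ fixes $\theta$. So $(P,Q)\in\operatorname{im}L_\theta$ implies $(\Pi_A^\perp P,0)\in\operatorname{im}L_\theta$, and regularity gives the claim. The same holds for $B$.

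On $\mathcal U=\{\theta\in\mathcal P:A^\top A,B^\top B\prec2I\}$, define

$$u(\theta)=\sum_\lambda\log\big(\lambda(2-\lambda)\big),$$

where $\lambda$ runs over the eigenvalues of both Gram matrices. This function is smooth and has compact superlevel sets. It therefore attains a maximum on each nonempty set $\mathcal U\cap\{\Phi=S\}$, say at $\theta$.

Suppose $A^\top Ae=\lambda e$ with $\lambda<1$, and choose $v=(\nu e^\top,0)$ as above. The step $sv$ adds $s^2ee^\top$ to $A^\top A$. By (7) and (8), the matrix

$$R_s=\Phi(\theta+sv)^{-1/2}S^{1/2}=I+O(s^3)$$

returns $\theta+sv$ to the level set. But for small $s\ne0$,

$$u\big((\theta+sv)R_s\big)=u(\theta)+s^2\Big(\frac1\lambda-\frac1{2-\lambda}\Big)+O(s^3)>u(\theta).$$

This contradicts maximality. The same argument applies to $B$.

Every value of $\Phi$ on $\mathcal U$ is thus attained on the compact set $\{I\preceq A^\top A,B^\top B\preceq2I\}$. So $\operatorname{cond}\Phi$ is bounded on $\mathcal U$. However, for any $R$, all sufficiently small $\theta$ satisfy $\theta,\theta R\in\mathcal U$. Taking $\operatorname{cond}R$ large contradicts (7).

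**Step 3: for nonexceptional $\eta$, some state is diffusive.** Choose $\theta_0$ and a word $w_0$ at which the endpoint map $w\mapsto F_w\theta_0$ has the largest rank among all starts and word lengths. Since the zero gradient acts as the identity, $(w,G)\mapsto F_GF_w\theta_0$ has this same constant rank near $(w_0,0)$.

Its local image is a submanifold $\mathcal N$, and $w\mapsto F_w\theta_0$ is a submersion onto an open subset $\mathcal N'\subset\mathcal N$. After shrinking, $F_G(\mathcal N')\subset\mathcal N$ for small $G$. In particular, $\mathcal H$ is tangent to $\mathcal N'$.

By Nagano (1966), the brackets of a family of analytic vector fields span the tangent spaces of its orbits. For the horizontal fields, the orbits are the holonomy bundles. By Chow's theorem, short horizontal curves from $\theta\in\mathcal N'$ therefore fill a neighborhood of $\theta$ in its holonomy bundle. These curves stay in $\mathcal N'$.

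In case I, it follows that $\mathcal N'\to\mathcal P/\mathbb R^*$ is a submersion. In case II, $T_\theta\mathcal N$ and the scalar direction span a space containing $\ker d\Phi_\theta$. It remains to show that $\Phi|_{\mathcal N'}$ is a submersion somewhere.

Shrink $\mathcal N'$ so that this map has constant rank and its image is a submanifold. Suppose $G\mapsto\Phi(F_G\theta)$ were constant near zero for every $\theta\in\mathcal N'$. By equivariance, the same would hold on the open set $\mathcal N'GL_r$. The Taylor coefficients in $G$ are analytic in $\theta$, so it would hold on all of $\mathcal P$. Then $\eta$ would be exceptional.

We can therefore choose $\theta\in\mathcal N'$ and $G_j\to0$ with $\Phi(F_{G_j}\theta)\ne\Phi(\theta)$. Translate by the group so that $\Phi(\theta)=I$. A subsequence of the normalized differences $\Phi(F_{G_j}\theta)-I$ converges to a nonzero $S\in\mathrm{Sym}_0$.

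For $O\in SO(r)$ near $I$, we have $\theta O\in\mathcal N'$. Hence, for large $j$,

$$O^\top\Phi(F_{G_j}\theta)O=\Phi\big(F_{G_j}(\theta O)\big)\in\Phi(\mathcal N').$$

Thus $T_I\Phi(\mathcal N')$ contains all these matrices $O^\top SO$. By analyticity and irreducibility, they span $\mathrm{Sym}_0$. Lemma 2 now shows that $\theta_0$ is diffusive.

**Step 4: all states are diffusive.** By regularity, one step can reach every product in a neighborhood of the current one, uniformly on compact sets. Following a path in $\mathcal M$, we can reach the orbit of $\theta_0$ from any state. Lemmas 2 and 3 prove parts 1 and 2.

**Step 5: the exception occurs.** Define

$$\tilde A=A-\eta_0\Pi_A^\perp GB(B^\top B)^{-1},\qquad\tilde B=B-\eta_0G^\top A(A^\top A)^{-1}.$$

The matrix $\tilde A$ always has full rank. Let $T$ be the principal square root of $(\tilde A^\top\tilde A)^{-1}A^\top A$, and set $D=\big(\theta-(\tilde A,\tilde B)T\big)/\eta_0$.

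This rule is analytic and isotropic. It is equivariant because $T$ transforms to $R^{-1}TR$. It is regular because $d\pi_\theta L_\theta G=\Pi_A^\perp G\Pi_B+\Pi_AG$.

Since $T$ is self-adjoint for the inner product $\tilde A^\top\tilde A$, we have $T^\top\tilde A^\top\tilde AT=A^\top A$. At $\eta=\eta_0$, the rule thus conserves $A^\top A$. By (1), $\chi(\theta_t)$ is bounded whenever $Z_t$ lies in a given compact ball.

One step can reach a dense set of products. Draw $G$ from a standard Gaussian with probability $0.1$, and otherwise from that Gaussian conditioned on landing in the ball. This law satisfies Assumption 1 and violates (3) with $N=\lfloor t/2\rfloor$. ∎

### A.4 Proof of Theorem 2

By Lemma 3, it suffices to show that every state satisfying (6) is diffusive. We first steer toward a convenient state and then show that this state is diffusive.

**Step 1: reduction to scalar second moments.** Update (5) gives

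$$A^+=(I-\eta\hat M_AZ^\dagger)A,\qquad Z^+=(I-\eta\hat M_AZ^\dagger)(Z-\eta\hat M_B^\top).$$

Hence $\sigma_r(Z^+)\ge\sigma_r(Z)-\eta(\|\hat M_A\|+\|\hat M_B\|)$.

Apply zero gradients. The momenta decay at least as fast as $\beta_1^t$, so (6) keeps $\sigma_r(Z_t)$ bounded away from zero. The factors converge in $\mathcal P$, and all moments tend to zero.

From this limit, with $Z=U\Sigma W^\top$, apply $G=\Lambda U_\perp W^\top$, where $U_\perp$ has $r$ orthonormal columns orthogonal to $U$. Follow it by $T$ zero gradients. The factor $B$ stays fixed, and $A$ keeps full rank because $U^\top A$ stays fixed. Let $T\to\infty$ with $\Lambda^2\beta_2^T$ constant. We approach a state whose only nonzero moment is $V_A=a_1\Pi_B$. The number $a_1>0$ is arbitrary, and the limiting factors do not depend on it.

Now use the SVD of the new product and a new parameter $\Lambda$. Take $a_1=\Lambda^2/\beta_2$, apply $G=-\Lambda UW^\top$, and follow it by $T$ zero gradients, where $\Lambda^2\beta_2^T=1$. Both column spaces stay fixed and the singular values increase. As $T\to\infty$, the normalized steps converge and are dominated by a geometric sequence. We approach a state $\xi_*$ with

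$$M_A=0,\quad M_B=0,\quad\rho_A=\rho_B=0,\quad V_A=a\Pi_B,\quad V_B=b\Pi_A,\qquad a>b>0.$$

By Lemma 2, it remains to prove that $\xi_*$ is diffusive.

**Step 2: expansion at $\xi_*$.** From now on, $A,B,U,\Sigma,W$ refer to $\xi_*$. Express the moments in smooth orthonormal frames of the moving column spaces, equal to $U,W$ at $\xi_*$. Together with the factors, this gives a chart of the state space.

Apply a word $\delta(G_1,\dots,G_k)$ and let $\delta\to0$. Put

$$x_t=(a\beta_2^t+\varepsilon)^{-1/2},\qquad y_t=(b\beta_2^t+\varepsilon)^{-1/2}.$$

Then $\hat M_{A,t}=\delta p_{A,t}+O(\delta^2)$, and similarly for $B$, where $p_{A,0}$ and $p_{B,0}$ vanish and

$$p_{A,t}=\beta_1p_{A,t-1}+(1-\beta_1)x_tG_t\Pi_B,\qquad p_{B,t}=\beta_1p_{B,t-1}+(1-\beta_1)y_tG_t^\top\Pi_A.$$

Up to sign, the first-order rotations of the column spaces are

$$\Theta_{A,t}=\eta\Pi_A^\perp p_{A,t}W\Sigma^{-1},\qquad\Theta_{B,t}=\eta\Pi_B^\perp p_{B,t}U\Sigma^{-1}.$$

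The transport matrix $P_t$ between successive frames of $B$ satisfies $P_t=I+O(\delta)$ and $P_tP_t^\top=I-\delta^2\Theta_{B,t}^\top\Theta_{B,t}+O(\delta^3)$. Consequently, in these frames,

$$\beta_2^{-t}V_{A,t}=aI+\delta^2E_{A,t}+O(\delta^3),\qquad\beta_2^{-t}\rho_{A,t}=\delta^2\varrho_{A,t}+O(\delta^3),$$

where, starting from zero,

$$\begin{aligned}
\hat E_{A,t}&=E_{A,t-1}+\tfrac{1-\beta_2}{m}\beta_2^{-t}W^\top G_t^\top G_tW,\\
E_{A,t}&=\hat E_{A,t}-a\,\Theta_{B,t}^\top\Theta_{B,t},\\
\varrho_{A,t}&=\varrho_{A,t-1}+d_\lambda(\hat E_{A,t},E_{A,t}).
\end{aligned}\tag{9}$$

The formulas for $B$ are symmetric. For fixed $k$, the errors are uniform over bounded words, since $d_\lambda$ is Lipschitz.

**Step 3: controlling factors and momenta.** Suppose $\beta_1>0$. The first-order changes in $(A,M_A,B,M_B)$ are an invertible linear function of

$$\sum x_tG_t\Pi_B,\quad\sum\beta_1^{-t}x_tG_t\Pi_B,\quad\sum y_tG_t^\top\Pi_A,\quad\sum\beta_1^{-t}y_tG_t^\top\Pi_A.$$

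The four scalar sequences are linearly independent on every tail. Indeed, a dependence would give

$$(c_1+c_2\beta_1^{-t})^2(b\beta_2^t+\varepsilon)=(c_3+c_4\beta_1^{-t})^2(a\beta_2^t+\varepsilon)$$

for all large integers $t$. A nonzero real exponential sum has finitely many real zeros, so this identity would hold for all complex $t$. At a zero of $a\beta_2^t+\varepsilon$, the left side has even order and the right side has odd order, unless both vanish identically. Thus all $c_i=0$.

A sufficiently long block of gradients, starting at any time, can therefore prescribe these first-order changes arbitrarily. If $\beta_1=0$, only the factors need to be controlled, and independence of $x_t,y_t$ suffices.

**Step 4: controlling second moments.** Fix a unit $\nu$ with $U^\top\nu=0$ and a nonzero $e\in\mathbb R^r$. Let $p_t$ equal $1,-1,0$ at times $\tau+1,\tau+2,\tau+3$, and zero otherwise. An *$A$-loop* is the three-letter word

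$$G_t=\frac{p_t-\beta_1p_{t-1}}{(1-\beta_1)x_t}\,\nu e^\top W^\top.$$

It has $p_{A,t}=p_t\nu e^\top W^\top$ and $p_{B,t}=0$. It thus returns the factors and momenta to their starting values to first order. By (9), it adds

$$\big(\alpha_\tau ee^\top,\ -2b\eta^2\Sigma^{-1}ee^\top\Sigma^{-1}\big)$$

to $E=(E_A,E_B)$, where

$$\alpha_\tau=\frac{1-\beta_2}{m(1-\beta_1)^2}\sum_t(p_t-\beta_1p_{t-1})^2\big(a+\varepsilon\beta_2^{-t}\big).$$

Multiplying the loop by $\sqrt s$ multiplies this increment by $s$. We call $s$ its *weight*. Define $B$-loops symmetrically.

The number $\alpha_\tau$ is strictly increasing in $\tau$. The increments of two $A$-loops with the same $e$ therefore span $(ee^\top,0)$. So, after any given time, we can choose $r(r+1)$ disjoint loops whose increments form a basis for pairs of symmetric matrices.

**Step 5: controlling escaped masses.** Begin with two $A$-loops and then two $B$-loops. All four use the first coordinate vector $e_1$, and their weights are $s_1,\dots,s_4>0$. Both $E_A$ and $E_B$ remain multiples of $e_1e_1^\top$.

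Take $s_3,s_4$ small enough that $(E_A)_{11}$ stays positive during the $B$-loops. No transport then crosses a sign, so each $d_\lambda$ in (9) equals the decrease in the $(1,1)$ entry. At the end of the block,

$$\begin{aligned}
\varrho_B&=2b\eta^2\sigma_1^{-2}(s_1+s_2),&(E_A)_{11}&=\alpha^{(1)}s_1+\alpha^{(2)}s_2-\varrho_A,\\
\varrho_A&=2a\eta^2\sigma_1^{-2}(s_3+s_4),&(E_B)_{11}&=\alpha^{(3)}s_3+\alpha^{(4)}s_4-\varrho_B,
\end{aligned}$$

with $\alpha^{(1)}\ne\alpha^{(2)}$ and $\alpha^{(3)}\ne\alpha^{(4)}$. This linear map of the weights is invertible. We can thus vary $\varrho=(\varrho_A,\varrho_B)$ over an open set while holding $E=E^0$ fixed.

Follow this block with the basis loops of Step 4, having positive weights $s'_j$ and increments $q_j$. End with a block from Step 3, parametrized linearly by its first-order displacement $u$. After centering and rescaling as in Step 2, the endpoint maps converge locally uniformly to

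$$(u,s',\varrho)\longmapsto\Big(u,\ E^0+\sum_js'_jq_j+\psi(u),\ \varrho+\phi(s',u)\Big)$$

for continuous $\psi,\phi$. The last coordinate has this form because the increments in (9) do not depend on $\varrho$.

This map is continuous and injective between spaces of equal dimension. On a small ball, it has degree $\pm1$ at the image of the center. The true endpoint map has the same degree for small $\delta$. By Lemma 2, $\xi_*$ is diffusive. ∎

### A.5 Proof of Theorem 3

**Part 1.** Put $T=(1-\eta)Z+\eta Y$ and $Z=U\Sigma W^\top$. Then

$$Z^+=TZ^\dagger T=(TW)\Sigma^{-1}(U^\top T).$$

Using $(1-\eta)\Sigma=U^\top TW-\eta U^\top YW$, we obtain

$$\begin{aligned}
\|Z^+\|&\le(1-\eta)^2\|Z\|+2\|Y\|+\|Y\|^2\|Z^\dagger\|,\\
\|(Z^+)^\dagger\|&\le(1-\eta)^{-1}\|(U^\top T)^\dagger\|\big(1+\|Y\|\|(TW)^\dagger\|\big).
\end{aligned}$$

Given $Z$, the entries of $TW$ are independent Gaussians of variance $\eta^2$. The distance $d_i$ of column $i$ from the span of the others satisfies $\mathbb P(d_i\le x)\le x/\eta$, whatever the mean. Since $\|(TW)^\dagger\|_F^2=\sum_id_i^{-2}$, each moment of $\|(TW)^\dagger\|$ of order in $(0,1)$ is bounded uniformly in $Z$. The same holds for $U^\top T$.

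For $p=1/8$, Hölder's inequality now gives $\mathbb E[\|(Z^+)^\dagger\|^p\mid Z]\le C$. With $C_1$ large, the function $\mathcal V(Z)=\|Z\|^p+C_1\|Z^\dagger\|^p$ therefore satisfies

$$\mathbb E[\mathcal V(Z^+)\mid Z]\le\lambda\mathcal V(Z)+C,\qquad\lambda<1.$$

This proves the moment bound. It also gives uniform exponential tails for return times to a large sublevel set $K$, which is compact in $\mathcal M$. Hence $\liminf N_t/t>0$ almost surely. By Borel–Cantelli, $\mathcal V(Z_t)\le t^2$ eventually. Theorem 1, (4) and (1) complete the proof.

**Part 2.** Choose coordinates with $Z_*=\operatorname{diag}(\Sigma,0)$, and split $\zeta=\eta(Y-Z_*)$ into corresponding blocks. Near $Z_*$, write

$$A=\begin{pmatrix}I\\X_A\end{pmatrix}A_{\rm top},\qquad B=\begin{pmatrix}I\\X_B\end{pmatrix}B_{\rm top},\qquad A_{\rm top}B_{\rm top}^\top=J\Sigma.$$

Set $z=(X_A,X_B,J-I)$. The exact update has $A_{\rm top}^+=(I+S_A)A_{\rm top}$ and $J^+=(I+S_A)(I+S_B)J$, where

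$$\begin{aligned}
S_A&=-\eta I+(\eta\Sigma+\zeta_{11}+\zeta_{12}X_B)(I+X_B^\top X_B)^{-1}(J\Sigma)^{-1},\\
S_B&=-\eta I+(I+X_A^\top X_A)^{-1}(\eta\Sigma+\zeta_{11}+X_A^\top\zeta_{21})(J\Sigma)^{-1}.
\end{aligned}$$

Also,

$$X_A^+=\big[(1-\eta)X_A+(\zeta_{21}+\zeta_{22}X_B)(I+X_B^\top X_B)^{-1}(J\Sigma)^{-1}\big](I+S_A)^{-1},$$

and $X_B^+$ is given by the transposed problem.

*Localization.* Condition on $\|\zeta_t\|\le\eta^{0.99}$ for all $t\le s/\eta^2$. This event has probability tending to one. Conditioning preserves independence across steps and symmetry, and it changes covariances by $o(\eta^2)$.

Let $\mathsf D$ act as $1$ on $X_A,X_B$ and as $2$ on $J-I$. The formulas above give

$$z^+=(I-\eta\mathsf D)z+\ell_z(\zeta)+O(\eta|z|^2+\eta^2+|\zeta|^2),$$

where $\ell_z$ is linear and locally bounded. Stop when $|z|$ first exceeds $\eta^{0.48}$. Up to that time, the discounted sum of the remainders is $O(\eta^{0.96})$. By Azuma's inequality, each discounted sum of the stopped martingale terms exceeds $\eta^{0.48}/2$ with probability at most $Ce^{-c\eta^{-0.02}}$. A union bound shows that, with probability tending to one, we do not stop before time $s/\eta^2$.

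*The slow variable.* Give the entries of $z$ weight $1/2$, and give $\eta$ and the entries of $\zeta$ weight $1$. Write $\equiv$ for equality of power series modulo the ideal generated by the products $z_i\zeta_j$, the products $\eta\zeta_j$, and all monomials of weight at least $5/2$. Before stopping, each analytic term discarded in this way is a martingale difference of size $O(\eta^{1.44})$ plus an error $O(\eta^{2.4})$. We have

$$\begin{aligned}
S_A&\equiv\eta(J^{-1}-I)+\zeta_{11}\Sigma^{-1}-\eta\Sigma X_B^\top X_B\Sigma^{-1},\\
S_B&\equiv\eta(J^{-1}-I)+\zeta_{11}\Sigma^{-1}-\eta X_A^\top X_A.
\end{aligned}$$

Modulo the ideal, $J,S_A,S_B$ commute. With $\Delta=X_A^\top X_A-\Sigma X_B^\top X_B\Sigma^{-1}$, it follows that

$$(J^+)^{-1/2}(I+S_A)J^{1/2}\equiv(I+S_A)^{1/2}(I+S_B)^{-1/2}\equiv I+\tfrac\eta2\Delta.$$

The updates of $X_A,X_B$ give

$$\Delta^+\equiv(1-2\eta)\Delta+\Xi,\qquad\Xi=\Sigma^{-1}\zeta_{21}^\top\zeta_{21}\Sigma^{-1}-\zeta_{12}\zeta_{12}^\top\Sigma^{-2}.$$

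Define $h=(I+\Delta/4)J^{-1/2}A_{\rm top}$. The terms in $\eta\Delta$ cancel, leaving

$$h^+h^{-1}\equiv I+\Xi/4,\qquad\mathbb E\,\Xi=\eta^2(m-n)\Sigma^{-2}+o(\eta^2).$$

Stop also when $h$ leaves a large ball. Over $s/\eta^2$ steps, the martingale terms have total variance $O(\eta^{0.88})$, and the other errors sum to $o(1)$. Doob's and Gronwall's inequalities give

$$\max_{t\le s/\eta^2}\big\|h_t-e^{t\eta^2(m-n)\Sigma^{-2}/4}h_0\big\|\to0$$

in probability. This holds first up to the stopping times, and then without them because the limit stays inside the ball. Since $z\to0$, the limit for $A$ follows. The identity $B_{\rm top}^\top=A_{\rm top}^{-1}J\Sigma$ gives the limit for $B$. ∎
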